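\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\mct}{\mathcal{T}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\fup}{\overline{f}}
\newcommand{\flo}{\underline{f}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}

\title{A Min-cut Formula for the Throughput of Random Linear Network Coding in Dense Finite-buffer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks[4]

\begin{document}
\maketitle

\begin{abstract}
In this paper, we derive an analytical formula for the unicast throughput of Random Linear Network Coding (RLNC) in dense wired erasure networks with finite buffers and Poisson transmissions. The formula is a minimum over fractional cuts with one real variable per relay. It covers every finite field, unequal buffer sizes and arbitrary topologies. We prove that it differs from the true throughput by at most an explicit fraction of the total link rate. For bounded buffers, this fraction tends to zero, uniformly in the field and the number of nodes, when every link between relays carries a vanishing share of the traffic at one of its ends. For large fields, the formula gives the finite-buffer capacity to the same accuracy. Further, we reduce its approximate evaluation to one ordinary min-cut computation. We also solve it for a symmetric complete network with one-packet buffers, where the limiting throughput has a phase transition.
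\end{abstract}

\section{Introduction}\label{intro}

When relays can store everything they receive, the capacity of a packet erasure network is its min-cut, and \emph{random linear network coding} (RLNC) attains it~\cite{Dana,Lun08}. The memory and the work per packet then grow with the length of the message. For this reason, Lun \emph{et al.}~\cite{Lun06} proposed a version in which a relay keeps a fixed number of packets and mixes each arrival into them. With such buffers the min-cut is in general out of reach, and one would like a formula to take its place.

The two-hop network was analyzed in~\cite{Lun06}. Longer lines were described by Markov chains and estimated iteratively in~\cite{Vel}, and acyclic networks with feedback and routing were treated approximately in~\cite{Tor10}. For RLNC over a large field on an acyclic network with $n$ relays, Torabkhani, Vellambi, Beirami and Fekri~\cite{TVBF} constructed a Markov chain whose state has $2^n-1$ coordinates. They evaluated it by simulation and left analytical throughput estimates as a goal for future work. Haeupler and M\'edard~\cite{HM} obtained order-optimal dissemination times with very small buffers. Haeupler, Kim and M\'edard~\cite{HKM} proved that, over a large field, the scheme attains the min-cut of the random time-expanded graph and is therefore optimal. As they point out, this leaves the value of the capacity open. To our knowledge, no formula for it was known for general topologies, nor for the throughput over a fixed field.

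The usual way to estimate such a quantity is to treat every relay as a separate finite queue and solve fixed-point equations for the arrival and service rates. It was observed in~\cite{TVBF} that coded packets do not behave as customers, since different buffers hold linearly dependent contents. We will see that a decomposition into single relays is nevertheless asymptotically exact in dense networks. The relays interact through the \emph{derivatives} of the two-hop throughput, in place of blocking probabilities, and the right fixed point is selected by a minimization.

In this paper, our aim is to prove this finite-buffer analogue of the max-flow min-cut theorem. In the simplest case, with one-packet buffers and a large field, the formula reads
\begin{equation}\label{simple}
\min_{\substack{x\in[0,1]^V\\ x_s=1,\ x_d=0}}\ \sum_{(u,v)}c_{uv}\,x_u^2(1-x_v)^2,
\end{equation}
where $c_{uv}$ is the rate of successful transmissions from $u$ to $v$. Without the two squares, (\ref{simple}) is the classical min-cut. Other buffer sizes and fields replace the squares by explicit rational functions. Theorem~\ref{main} bounds the error of the formula for every network with Poisson transmissions. For bounded buffers, the error is a vanishing fraction of the total link rate as the network becomes dense in the sense of Definition~\ref{dense}. Some condition of this kind is necessary.

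Our approach belongs to the cavity method for sparse random graphs. The closest results are the formulas for matchings~\cite{KS,BLS}, capacitated allocations~\cite{LLM} and ranks of sparse random matrices~\cite{CEGHR,HMZ}, and the locality of maximum flow~\cite{Csoka}. They do not cover our setting, where each relay imposes time-ordered linear constraints and the rates are arbitrary. We borrow two ideas. Building a solution on a tree from a distributional fixed point, and averaging it locally to return to a finite graph, is due to Aldous~\cite{Aldous92,Aldous01}. Adding random rows or columns to remove long-range linear relations is used in~\cite{CEGHR,HMZ}.

The rest of the paper proceeds as follows. Section~\ref{setup} describes the model and the difficulties. Section~\ref{formula} states the formula, and Section~\ref{deriv} derives it. Section~\ref{reduce} reduces it to a static cut problem and applies it to two classes of networks. Section~\ref{examples} works out examples, and Section~\ref{concl} concludes.

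\section{Problem Setup and Challenges}\label{setup}

The network is a directed graph $(V,E)$ with a source $s$, a destination $d$ and relays $[n]=\{1,\ldots,n\}$. Cycles are allowed, but loops and parallel links are not. No link enters $s$ or leaves $d$. We omit the link $(s,d)$, which would only add its rate to both the throughput and the formula. Links between two relays are \emph{internal}, and they form the set $E_0$.

Each link transmits at Poisson times and erases packets independently. Hence the successful transmissions on $(u,v)$, which we call \emph{events}, form a Poisson process of some rate $c_{uv}$. Different links are independent, delivery is instantaneous, and $c_{uv}=0$ for $(u,v)\notin E$. The slotted model of~\cite{TVBF} is considered in Section~\ref{reduce}.

Relay $v$ has $m_v\ge1$ buffer slots, initially zero, and $M\triangleq\max_v m_v$. We study the scheme of~\cite{Lun06,TVBF} over $\F_q$. A relay $u$ sends the combination of its slots given by a uniform vector in $\F_q^{m_u}$. A relay $v$ multiplies a received packet by a uniform vector in $\F_q^{m_v}$ and adds the result to its slots. All these vectors are independent. As in~\cite{TVBF}, coefficient headers are not counted.

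Regard the packets sent by $s$ as independent symbols, and let $D(T)$ be the rank of the packets received by $d$ during $[0,T]$. If $s$ sends uniform combinations of $k_0$ message packets, then, given $D(T)$, decoding fails with probability at most $q^{k_0-D(T)}$. The throughput is
\[
R_q\triangleq\lim_{T\to\infty}\EE D(T)/T.
\]
Resetting all buffers at one instant changes $D$ by at most $\sum_v m_v$. Hence the limit exists, and
\begin{equation}\label{additive}
|\EE D(T)-R_qT|\le\textstyle\sum_v m_v .
\end{equation}
Deleting one event changes the transfer matrix by a matrix of rank at most one, and so changes $D$ by at most one. In particular, $R_q$ is $1$-Lipschitz in each rate $c_{uv}$.

The time-expanded graph has an arc of capacity one for each event, and arcs of capacity $m_v$ along the time axis of each relay $v$. By~\cite[Sec.~IV]{HKM}, its min-cut bounds what any scheme with these buffers can deliver, and for a fixed set of events $D(T)$ equals this min-cut with probability tending to one as $q\to\infty$.\footnote{Equal buffer sizes are assumed in~\cite{HKM} for simplicity. The argument treats each node separately.} Since (\ref{additive}) is uniform in $q$, the limit $R_\infty\triangleq\lim_{q\to\infty}R_q$ exists and is the finite-buffer \emph{capacity}.

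\begin{define}\label{dense}
The \emph{load} $w_v>0$ of a relay is the total rate of its incoming and outgoing links. Let $W\triangleq\sum_{v\in[n]}w_v$ and
\[
\delta\triangleq\frac1W\sum_{(u,v)\in E_0}\frac{c_{uv}^2}{\max(w_u,w_v)}.
\]
A sequence of networks is \emph{dense} if $\delta\to0$.
\end{define}

Thus $W$ lies between the total link rate and twice that rate, and $\delta\le1/2$. If every internal link carries at most a fraction $1/N$ of the load at one of its ends, then $\delta\le1/N$. No symmetry is assumed, and the loads may be of different orders.

Three difficulties remain in a dense network. First, the natural fixed-point equations can have several solutions, so that one cannot rely on decay of correlations. Second, a minimum cut of the time-expanded graph may move with time. Third, over a fixed field, accidental cancellations occur at a positive rate, so that the throughput is not the value of that cut.

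\section{A Min-cut Formula for Finite-buffer RLNC}\label{formula}

Here, $q$ is a prime power or $\infty$, with $\infty^{-m}=0$.

\begin{define}\label{phidef}
Let $\varphi_0=0$ and, for $m\ge1$,
\begin{equation}\label{rec}
\varphi_m(\lambda,\mu)\triangleq\frac{(1-q^{-m})\lambda\mu}{\lambda+\mu-\varphi_{m-1}(\lambda,\mu)}.
\end{equation}
For a relay $v$ and $x\in[0,1]$, let
\[
\sigma_v(x)\triangleq\frac{\partial\varphi_{m_v}}{\partial\mu}(x,1-x),\quad
\tau_v(x)\triangleq\frac{\partial\varphi_{m_v}}{\partial\lambda}(x,1-x).
\]
Put $\sigma_s\equiv\tau_d\equiv1$. The value of a \emph{fractional cut} $x\in[0,1]^n$ is
\[
H(x)\triangleq\sum_{(u,v)\in E}c_{uv}\,\sigma_u(x_u)\,\tau_v(x_v),
\]
and $\Phi_q\triangleq\min_xH(x)$.
\end{define}

\begin{thm}\label{main}
There is an absolute constant $\Gamma$ such that, for every network of Section~\ref{setup} and every $q\le\infty$,
\[
|R_q-\Phi_q|\le\Gamma\,W\sqrt{\frac{\ln\big(2+M\ln(1/\delta)\big)}{\ln(1/\delta)}}.
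\]
The right side is read as zero if $\delta=0$. In particular, $R_q=\Phi_q+o(W)$ along every dense sequence with bounded buffers.
\end{thm}

For $m_v=1$ we have $\sigma_v=(1-1/q)x^2$ and $\tau_v=(1-1/q)(1-x)^2$, which gives (\ref{simple}). For $q=\infty$, let $X,X'$ be independent with $\Pr(X=j)=\Pr(X'=j)\propto x^j(1-x)^{m_v-j}$ on $\{0,\ldots,m_v\}$. Differentiating $\varphi_m=\mu-\mu/\sum_{j=0}^m(\lambda/\mu)^j$ and using symmetry gives
\[
\sigma_v=\Pr(X+X'>m_v),\quad\tau_v=\Pr(X+X'<m_v).
\]
The probability of a tie is at most $1/(m_v+1)$, by the inequality of arithmetic and geometric means. Thus, for large buffers, $H$ approaches the mean capacity of a random cut, and $\Phi_\infty$ tends to the classical min-cut.

\section{Derivation of the Formula}\label{deriv}

Until the proof of Theorem~\ref{main} at the end of this section, $q$ is finite. We begin with a single relay with $m$ slots.

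An event gives an \emph{out-port} to its sender and an \emph{in-port} to its receiver, provided these are relays. A port $p$ records its time, its link and its coding vector $\gamma_p$. It is a \emph{source port} if its link leaves $s$, a \emph{sink port} if its link enters $d$, and \emph{internal} otherwise.

\begin{define}
For a finite set $U$ of ports of one relay, let $A_U$ have a row for each out-port $o$ and a column for each in-port $i$. Its entry is $\langle\gamma_o,\gamma_i\rangle$ if $i$ precedes $o$, and zero otherwise. Given a set $K$ of ports, the in-ports in $K$ and the out-ports outside $K$ are \emph{active}. The rank of the active submatrix of $A_U$ is denoted by $f_U(K)$.
\end{define}

One may think of $K$ as the source side of a cut. A \emph{flush} is a run of $m$ consecutive ports that are all active out-ports and have linearly independent vectors.

\begin{lem}\label{rankfn}
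(a) The function $f_U$ is submodular and $f_U(\emptyset)=0$. Adding an in-port to $K$ changes it by $0$ or $1$, and adding an out-port changes it by $0$ or $-1$.

(b) If $U$ is split into an earlier part $U'$ and a later part $U''$, then $0\le f_U-f_{U'}-f_{U''}\le m$. The difference is zero if $U'$ ends with a flush.
\end{lem}
\begin{IEEEproof}
Index the columns of $[A_U\,|\,I]$ by the ports. The rank of the columns in $K$ is $f_U(K)$ plus the number of out-ports of $U$ in $K$, which gives (a). For (b), the active submatrix is block triangular, and its off-diagonal block has rank at most $m$. The rows of a flush vanish on the later columns and span the rows of that block, so they can be used to clear it.
\end{IEEEproof}

Given the activity of all other ports, a port is \emph{useful} if the rank is larger when it is active than when it is not. By Lemma~\ref{rankfn}(b), the answer is the same in every time window that contains a flush before the port and a flush after it. This defines usefulness on the whole time axis.

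\begin{lem}\label{single}
(\emph{Single Relay}) Let the active in-ports and out-ports of relay $v$ be independent Poisson processes on $\RR$ of rates $\lambda,\mu>0$, with independent uniform vectors. Put $m=m_v$ and $x=\lambda/(\lambda+\mu)$.
\begin{itemize}
\item[(a)] The mean rank on an interval of length $T$ is within $m$ of $T\varphi_m(\lambda,\mu)$.
\item[(b)] An extra port at a fixed time, with a uniform vector, is useful with probability $\tau_v(x)$ if it is an in-port and $\sigma_v(x)$ if it is an out-port.
\item[(c)] For $x'\in[0,1]$, $\varphi_m(\lambda,\mu)\le\lambda\tau_v(x')+\mu\sigma_v(x')$, with equality exactly when $x'=x$.
\item[(d)] The functions $\sigma_v,\tau_v$ map $[0,1]$ continuously to $[0,1]$, $\sigma_v$ is nondecreasing, $\tau_v$ is nonincreasing, and $\sigma_v(0)=\tau_v(1)=0$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appsingle}.
\end{IEEEproof}

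Next, we join the relays. Let $A_v$ and $f_v$ refer to the ports of $v$ in $[0,T]$. Suppose that the packet of each internal event $e$ is divided in transit by a nonzero scalar $z_e$. Let $\bA$ be the block diagonal matrix $\bigoplus_vA_v$, with an additional entry $-z_e$ in the row and column of the two ports of $e$. The kernel of $\bA$ corresponds to the values of the source packets for which $d$ receives only zeros. Hence the delivered rank is
\begin{equation}\label{delivered}
\rank\bA-\#\{\text{internal events}\}.
\end{equation}
This is $D(T)$ when all $z_e=1$. We call it $D^*(T)$ when the $z_e$ are independent indeterminates.

\begin{lem}\label{rado}
For a set $J$ of internal events, let $K_J$ consist of all source ports and both ports of each event in $J$. Then
\[
D^*(T)=\min_J\sum_vf_v(K_J).
\]
\end{lem}
\begin{IEEEproof}
The column of $e$ is $\mathbf a_e-z_e\mathbf b_e$, where $\mathbf a_e$ is a column of $\bigoplus_vA_v$ and $\mathbf b_e$ is a unit vector. Work modulo the source columns. By multilinearity of minors, a set of these columns is independent exactly when one can choose $\mathbf a_e$ or $\mathbf b_e$ from each so that the choices are independent. Rado's theorem~\cite[Sec.~11.2]{Oxley} says that the largest such set has size $\min_J(\dim\operatorname{span}\{\mathbf a_e,\mathbf b_e:e\in J\}+|J^c|)$. Together with the source columns, this span has dimension $\sum_vf_v(K_J)+|J|$. Now use (\ref{delivered}).
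\end{IEEEproof}

For the next four lemmas we assume that, for some $\delta_0\in(0,1]$,
\begin{equation}\label{ass}
\begin{split}
&c_{uv}\le\delta_0\max(w_u,w_v)\quad\text{for }(u,v)\in E_0,\\
&c_{sv}>0,\quad c_{vd}>0\quad\text{for }v\in[n].
\end{split}
\end{equation}
The first shows that the field matters almost only inside the relays.

\begin{lem}\label{field}
(\emph{Cancellations Between Relays})
\[
0\le\EE D^*(T)-\EE D(T)\le5\delta_0^{1/3}WT+n.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appfield}.
\end{IEEEproof}

Fix $k\ge1$. Cut the time axis of each relay $v$ into the \emph{blocks} $[jk/w_v,(j+1)k/w_v)$, $j\in\mathbb Z$. A block $B$ has length $|B|=k/w_v$ and a Poisson number of ports with mean $k$. Let $S$ be the set of source ports. Put $\chi_p=1$ for in-ports and $\chi_p=-1$ for out-ports. For numbers $y_p\in[0,1]$ on the internal ports of $B$, define
\begin{align*}
\fup_B(y)&\triangleq\int_0^1f_B\big(S\cup\{p:y_p>\ell\}\big)\,d\ell,\\
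\flo_B(y)&\triangleq\min_K\Big(f_B(S\cup K)-\sum_{p\in K}\chi_py_p\Big),
\end{align*}
where $K$ ranges over sets of internal ports of $B$. The first function is a Lov\'asz extension, and is convex by submodularity~\cite{Lovasz}. The second is concave. Both are $1$-Lipschitz in each coordinate and bounded in absolute value by the number of ports of $B$.

Now truncate the blocks to $[0,T]$. If $y$ takes the same value on the two ports of each internal event, then
\begin{equation}\label{sandwich}
\sum_B\flo_B(y)\le\min_J\sum_Bf_B(K_J)\le\sum_B\fup_B(y).
\end{equation}
Indeed, the terms $\chi_py_p$ cancel in pairs on the left, and the right side is an average over sets $J$. We obtain good choices of $y$ by letting the two ends of each event exchange messages.

\begin{define}\label{rule}
A \emph{rule} specifies a number $\eta>0$, two laws $\mathsf P_v,\mathsf Q_v$ on $[0,1]$ for each relay, and the measurable maps described below.

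The \emph{isolated timeline} of $v$ is the Poisson process of its ports on $\RR$. Each internal port is given a \emph{mark} $\xi$, uniform on $[0,\eta]$, and an \emph{input}, all independently. The input has law $\mathsf P_u$ on a link $(u,v)$ and law $\mathsf Q_u$ on a link $(v,u)$.

The rule computes the \emph{output} of a port, a number in $[0,1]$, from its time, direction and vector and from all data of the other ports. It is \emph{stationary} if an extra port at any fixed time, with a uniform vector, has output law $\mathsf P_v$ when it is an out-port and $\mathsf Q_v$ when it is an in-port.

Finally, the rule gives each internal port a \emph{label} $Z_p=Z(P,Q,\xi)\in\{0,1\}$. Here $(P,Q)$ is (output, input) at an out-port and (input, output) at an in-port.
\end{define}

The following lemma turns a calculation on isolated timelines into a bound for the whole network. It does not require the fixed point to be unique or stable. For an integer $\rho\ge1$, let
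\[
\Delta\triangleq W\Big(\frac Mk+\frac1{\sqrt\rho}+\delta_0^{1/2}(k+1)^{\rho+2}+\delta_0^{1/3}\Big).
\]

\begin{lem}\label{transfer}
(\emph{Relay-to-Network}) Let $Z$ be the labels of a stationary rule, and let $a_1,\ldots,a_n$ be real numbers.
\begin{itemize}
\item If $\EE\fup_B(Z)\le a_v|B|$ for every relay $v$ and every block $B$ of $v$, then $R_q\le\sum_va_v+5\Delta$.
\item If $\EE\flo_B(Z)\ge a_v|B|$ for every relay $v$ and every block $B$ of $v$, then $R_q\ge\sum_va_v-5\Delta$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{apptransfer}.
\end{IEEEproof}

We apply this lemma to two rules. The first has binary messages and turns a minimizer of $H$ into a random cut. In the second, the messages are prices, and an event is used when the receiver's bid exceeds the sender's ask by more than the mark. Every price level then determines a fractional cut. The resulting flow is nearly as large as the value of one of these cuts, and hence nearly as large as $\Phi_q$.

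\begin{lem}\label{upper}
(\emph{Converse}) $R_q\le\Phi_q+8\Delta$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{appupper}.
\end{IEEEproof}

\begin{lem}\label{lower}
(\emph{Achievability}) $R_q\ge\Phi_q-8\Delta$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{applower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
Let $q$ be finite. If $\delta=0$, there are no internal events, and Lemma~\ref{single}(a),(c) gives $R_q=\Phi_q$. Otherwise put $L=\ln(1/\delta)$ and $\delta_0=\sqrt\delta$. Since $R_q,\Phi_q\in[0,W]$, we may assume $L\ge32\ln(2+ML)$ by taking $\Gamma\ge6$.

The internal links with $c_{uv}>\delta_0\max(w_u,w_v)$ have total rate at most $\delta_0W$. Remove each of them and add its rate to both $c_{ud}$ and $c_{sv}$. This preserves all loads, and changes each of $R_q$ and $\Phi_q$ by at most $3\delta_0W$. Adding an arbitrarily small amount to every $c_{sv}$ and $c_{vd}$ then gives (\ref{ass}). By continuity and Lemmas~\ref{upper} and~\ref{lower},
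\[
|R_q-\Phi_q|\le8\Delta+6\delta_0W.
\]
Take $k=1+ML$ and $\rho=\lfloor L/(8\ln(k+1))\rfloor-2$. Then $M/k\le1/L$, $\rho\ge L/(32\ln(2+ML))$ and $\delta_0^{1/2}(k+1)^{\rho+2}\le\delta^{1/8}$. This proves the bound.

The constant does not depend on $q$. As $q\to\infty$, the functions $\sigma_v,\tau_v$ converge uniformly, by (\ref{closed}) below. The case $q=\infty$ follows.
\end{IEEEproof}

\section{Reduction to a Static Cut and Two Classes of Networks}\label{reduce}

As a minimum of linear functions, $\Phi_q$ is concave in the link rates. The function $H$ need not be convex in $x$. Nevertheless, it can be minimized by the layered graph construction of Ishikawa~\cite{Ishikawa}.

\begin{thm}\label{static}
For $\epsilon\in(0,1)$, there is an explicit capacitated graph with $O(n/\epsilon)$ vertices whose ordinary min-cut lies in $[\Phi_q,\Phi_q+\epsilon W]$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{single}(d), each relay has a grid $0=x_v^0<x_v^1<\cdots$ of $O(1/\epsilon)$ points, ending at $1$, such that $\sigma_v$ and $\tau_v$ change by at most $\epsilon/2$ in each step. Let $\sigma_{v,j}$ and $\tau_{v,j}$ be the absolute changes between $x_v^{j-1}$ and $x_v^j$. Create a vertex $(v,j)$ for each $j\ge1$, with an infinite arc from $(v,j+1)$ to $(v,j)$. Each link $(u,v)$ gives arcs from $(u,i)$ to $(v,j)$ of capacity $c_{uv}\sigma_{u,i}\tau_{v,j}$. The nodes $s$ and $d$ have one vertex each, with $\sigma_{s,1}=\tau_{d,1}=1$.

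Finite cuts correspond to grid points $x$, where $(v,j)$ is on the source side if and only if $x_v\ge x_v^j$. By telescoping, the capacity of this cut is $H(x)$. Rounding a minimizer to the grid increases $H$ by at most $\epsilon W$.
\end{IEEEproof}

Next, consider a fixed network, now with loops allowed at relays, and define $H$ and $\Phi_q$ as before. Its \emph{$N$-fold replication} has $N$ copies of each relay. Every copy of $v$ keeps the buffer size $m_v$ and the rates $c_{sv},c_{vd}$. Every copy of $u$ sends at rate $c_{uv}/N$ to each copy of $v$ other than itself.

\begin{thm}\label{replica}
For every fixed network and every $q\le\infty$, the throughput of the $N$-fold replication, divided by $N$, tends to $\Phi_q$ as $N\to\infty$.
\end{thm}
\begin{IEEEproof}
The replication has $W=O(N)$ and $\delta=O(1/N)$. By Theorem~\ref{main}, it suffices to show that its minimum fractional cut is $N\Phi_q+O(1)$. Up to $O(1)$ from the loops, a fractional cut has value $N\sum c_{uv}\bar\sigma_u\bar\tau_v$, where the bars denote averages over copies. Number the copies of each relay in increasing order of $x$, and let $x^{(j)}$ collect the values of the $j$th copies. The values of $\sigma_u$ and $\tau_v$ are then oppositely ordered. Chebyshev's sum inequality gives
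\[
N\sum c_{uv}\bar\sigma_u\bar\tau_v\ge\sum_{j=1}^NH(x^{(j)})\ge N\Phi_q.
\]
Equality holds when all copies use the same minimizer.
\end{IEEEproof}

Finally, consider the slotted model, in which link $e$ succeeds in each epoch independently with probability $c_e=1-\varepsilon_e$. The formula carries over when successes are rare.

\begin{cor}
If the links are served in a fresh uniformly random order in each epoch, Theorem~\ref{main} holds for the slotted model with the additional error $\sum_ec_e^2$. For any fixed order, as in~\cite{TVBF}, it holds with the additional error $\sum_ec_e^2+2\sum_vw_v^2$.
\end{cor}
\begin{IEEEproof}
A Bernoulli and a Poisson variable of mean $c$ can be coupled with mean absolute difference $2(c-1+e^{-c})\le c^2$. Giving the events uniform times within the epoch proves the first claim, since each event changes $D$ by at most one. For the second, delete every event that shares a relay and an epoch with another event. This removes on average at most $\sum_vw_v^2$ events per epoch and makes the order irrelevant.
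\end{IEEEproof}

\section{Results for Example Networks}\label{examples}

Network~1 has $N$ relays with one slot each. Every relay receives from $s$ at rate $1$, sends to $d$ at rate $1$, and sends to every other relay at rate $\beta/N$. This is the replication of a single relay with a loop. With $\kappa=1-1/q$ and $y=x(1-x)\in[0,1/4]$, we have $H=\kappa(1-2y)+\beta\kappa^2y^2$. Theorem~\ref{replica} gives
\[
\lim_{N\to\infty}\frac{R_q}N=
\begin{cases}
\kappa/2+\kappa^2\beta/16,&\kappa\beta\le4,\\
\kappa-1/\beta,&\kappa\beta\ge4.
\end{cases}
\]
Thus the gain from exchanges between relays is exactly linear up to a critical rate, where the second derivative jumps. The critical rate is $8$ over $\F_2$ and $4$ for $q=\infty$. The point $x=1/2$ is a stationary point of $H$ for every $\beta$, but beyond the critical rate it gives the wrong throughput. This shows why the minimization cannot be replaced by fixed-point equations alone.

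Network~2 is a three-hop line with rates $(a,c,a)$, one-slot buffers and $q=\infty$. For $a=1$, eliminating one variable gives
\[
\Phi_\infty=\min_{z\in[0,1]}\Big((1-z)^2+\frac{cz^2}{1+cz^2}\Big).
\]
As a check, the time-expanded flow problem of the replicated line is a bipartite matching problem with geometric degrees, and the matching formula of~\cite{BLS} gives the same expression.

The line itself is not dense. Forwarding whenever possible is optimal on a line (cf.~\cite{Vel}), and the resulting four-state chain gives $R_\infty=(3/(2a)+1/c)^{-1}$. For $a=c=1$, this is $0.4$, whereas $\Phi_\infty\approx0.4186$. For $c=1$ and large $a$, we have $R_\infty=1-3/(2a)+O(a^{-2})$, whereas $x=(1-1/a,1/a)$ shows that $\Phi_\infty\le1-2/a+O(a^{-2})$. Without density, therefore, the formula is neither an upper nor a lower bound.

\section{Conclusion and Future Work}\label{concl}

For dense networks with bounded buffers and Poisson transmissions, we have determined the throughput of RLNC over every finite field, and the finite-buffer capacity, up to a vanishing fraction of the total link rate. The answer has one variable per relay and can be approximated by an ordinary min-cut computation. The proved error decreases only logarithmically in $1/\delta$, and we have no reason to believe that this rate is sharp. It is also additive, so it says little when the throughput is a very small fraction of $W$. A relative error bound independent of the depth, an extension to broadcast links, and the delay distribution remain open.

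\begin{thebibliography}{99}
\bibitem{Dana} A.~F. Dana, R.~Gowaikar, R.~Palanki, B.~Hassibi, and M.~Effros, ``Capacity of wireless erasure networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{Lun08} D.~S. Lun, M.~M\'edard, R.~Koetter, and M.~Effros, ``On coding for reliable communication over packet networks,'' \emph{Physical Communication}, vol.~1, 2008.
\bibitem{Lun06} D.~S. Lun, P.~Pakzad, C.~Fragouli, M.~M\'edard, and R.~Koetter, ``An analysis of finite-memory random linear coding on packet streams,'' in \emph{Proc. WiOpt}, 2006.
\bibitem{Vel} B.~N. Vellambi, N.~Torabkhani, and F.~Fekri, ``Throughput and latency in finite-buffer line networks,'' arXiv:1012.2628.
\bibitem{Tor10} N.~Torabkhani, B.~N. Vellambi, and F.~Fekri, ``Throughput and latency of acyclic erasure networks with feedback in a finite buffer regime,'' arXiv:1012.2621.
\bibitem{TVBF} N.~Torabkhani, B.~N. Vellambi, A.~Beirami, and F.~Fekri, ``Exact modeling of the performance of random linear network coding in finite-buffer networks,'' arXiv:1112.2810.
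\bibitem{HM} B.~Haeupler and M.~M\'edard, ``One packet suffices: Highly efficient packetized network coding with finite memory,'' arXiv:1102.3204.
\bibitem{HKM} B.~Haeupler, M.~Kim, and M.~M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569.
\bibitem{KS} R.~M. Karp and M.~Sipser, ``Maximum matchings in sparse random graphs,'' in \emph{Proc. FOCS}, 1981.
\bibitem{BLS} C.~Bordenave, M.~Lelarge, and J.~Salez, ``Matchings on infinite graphs,'' \emph{Probab. Theory Related Fields}, vol.~157, 2013.
\bibitem{LLM} M.~Leconte, M.~Lelarge, and L.~Massouli\'e, ``Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing,'' arXiv:1207.1659.
\bibitem{CEGHR} A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien, ``The rank of sparse random matrices,'' in \emph{Proc. SODA}, 2020.
\bibitem{HMZ} R.~van der Hofstad, N.~M\"uller, and H.~Zhu, ``The rank of sparse symmetric matrices over arbitrary fields,'' arXiv:2301.12978.
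\bibitem{Csoka} E.~Cs\'oka, ``Maximum flow is approximable by deterministic constant-time algorithm in sparse networks,'' arXiv:1005.0513.
\bibitem{Aldous92} D.~Aldous, ``Asymptotics in the random assignment problem,'' \emph{Probab. Theory Related Fields}, vol.~93, 1992.
\bibitem{Aldous01} D.~Aldous, ``The $\zeta(2)$ limit in the random assignment problem,'' \emph{Random Structures Algorithms}, vol.~18, 2001.
\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed. Oxford Univ. Press, 2011.
\bibitem{Lovasz} L.~Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}. Springer, 1983.
\bibitem{Ishikawa} H.~Ishikawa, ``Exact optimization for Markov random fields with convex priors,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~25, 2003.
\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}. Cambridge Univ. Press, 2017.
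\bibitem{Andrews} G.~E. Andrews, \emph{The Theory of Partitions}. Addison-Wesley, 1976.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{single}}\label{appsingle}

Here and below we use two standard facts about Poisson processes~\cite[Chs.~4, 19]{LP}. By \emph{Mecke's formula}, the mean of a sum over the points equals the integral, against the intensity, of the mean for an added point. By the \emph{derivative formula}, the derivative of the mean of a functional with bounded increments, as a finite intensity is varied in a direction $\nu$, is the $\nu$-integral of the mean change caused by an added point.

(a) Regard the arriving packets as independent symbols. Let $\mcn\subseteq\F_q^m$ consist of the combinations of the slots that lie in the span of the packets already sent. An in-port with vector $\gamma$ replaces $\mcn$ by $\mcn\cap\gamma^\perp$. An out-port replaces it by $\mcn+\F_q\gamma$, and raises the rank exactly when $\gamma\notin\mcn$. Thus $j=m-\dim\mcn$ is a birth-death chain, with birth rate $\lambda(1-q^{j-m})$ and death rate $\mu(1-q^{-j})$, and the rank counts its deaths. For $q=\infty$, this is the queueing description of~\cite{Lun06}.

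The stationary weights are the terms of
\[
h_m\triangleq\sum_{j=0}^m\binom mj_{\!1/q}\lambda^j\mu^{m-j},
\]
where the coefficients are Gaussian binomials. The stationary rate of deaths is
\begin{equation}\label{closed}
(1-q^{-m})\lambda\mu\,h_{m-1}/h_m.
\end{equation}
The Rogers--Szeg\H{o} recurrence~\cite[Ch.~3]{Andrews},
\[
h_m=(\lambda+\mu)h_{m-1}-(1-q^{1-m})\lambda\mu h_{m-2},
\]
shows that (\ref{closed}) satisfies (\ref{rec}), so it equals $\varphi_m$. By Lemma~\ref{rankfn}(b), the mean rank is additive in $T$ up to an error $m$. This gives (a).

(b) Let $p(\lambda)$ be the probability that an extra in-port is useful, with $\mu$ fixed. It is nonincreasing in $\lambda$ by submodularity. The derivative in $\lambda$ of the mean rank on $[0,T]$ is the integral over $t$ of the probability that an in-port at time $t$ is useful within $[0,T]$. This probability differs from $p(\lambda)$ by at most the probability that $[0,t]$ or $[t,T]$ contains no flush. Dividing by $T$ and using bounded convergence, we get
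\[
\varphi_m(\lambda_2,\mu)-\varphi_m(\lambda_1,\mu)=\int_{\lambda_1}^{\lambda_2}p(\lambda)\,d\lambda.
\]
Since $p$ is monotone and $\partial_\lambda\varphi_m$ is continuous, the two agree everywhere. As $\varphi_m$ is homogeneous of degree one, $p(\lambda)=\tau_v(x)$. The argument for out-ports is the same.

(c), (d) By (\ref{closed}), $\varphi_m$ is smooth on the closed quadrant without the origin and vanishes on the axes. Together with the preceding paragraph, this gives (d). That paragraph also shows that $\varphi_m$ is concave in $\lambda$, and hence jointly concave by homogeneity. The function $\varphi_m(x,1-x)$ is concave, rational, zero at both ends and positive in between. It is therefore strictly concave. By Euler's identity, $\lambda\tau_v(x')+\mu\sigma_v(x')$ is the tangent plane of $\varphi_m$ at $(x',1-x')$, which gives (c).\hfill$\blacksquare$

\section{Proof of Lemma~\ref{field}}\label{appfield}

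Specializing indeterminates cannot raise a rank, so $D\le D^*$. For the other bound, put $\eta=\delta_0^{1/3}$. Let each $z_e$ be an indeterminate with probability $\theta$ and equal to $1$ otherwise, independently. Add source ports to every relay $v$ at rate $aw_v$, where $a\in[0,\eta]$. Let $g(\theta,a)$ be the mean delivered rank. Then $g(0,0)=\EE D$, $g(1,0)=\EE D^*$ and
\begin{equation}\label{pin}
|g(\theta,a)-g(\theta,0)|\le\eta WT.
\end{equation}

Let $\nu$ be the measure on potential ports $(v,t,\gamma)$ given by $w_v\,dt$ on $[0,T]$ times the uniform law of $\gamma$. Its mass is $WT$. A potential out-port $o$ would add a row $\mathbf r_o$ to $\bA$, and a potential in-port $i$ would add a column $\mathbf c_i$. Call $(o,i)$ \emph{coupled} if they are at different relays and
\[
\mathbf r_o=\mathbf y\bA,\qquad\mathbf c_i=\bA\mathbf x,\qquad\mathbf y\bA\mathbf x\ne0
\]
for some $\mathbf x,\mathbf y$. The number $\mathbf y\bA\mathbf x$ does not depend on their choice. Let $\Psi$ be the $(\nu\otimes\nu)$-measure of the coupled pairs.

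\textbf{Step 1: Only coupled pairs matter.} A new internal event with ports $o,i$ and multiplier $z$ replaces $\bA$ by
\[
\begin{pmatrix}\bA&\mathbf c_i\\ \mathbf r_o&-z\end{pmatrix}.
\]
If $\mathbf r_o$ is outside the row space of $\bA$, or $\mathbf c_i$ is outside its column space, the new rank does not depend on $z$. Otherwise it is $\rank\bA+\mathbf 1\{z+\mathbf y\bA\mathbf x\ne0\}$. So a new indeterminate and $z=1$ give different ranks only for a coupled pair. By the derivative formula, $\partial_\theta g\le\EE b$, where
\[
b\triangleq\sum_{(u,v)\in E_0}c_{uv}\int_0^T\pi_{uv}(t)\,dt.
\]
Here $\pi_{uv}(t)$ is the fraction of pairs $\gamma,\gamma'$ for which $(u,t,\gamma)$ and $(v,t,\gamma')$ are coupled.

\textbf{Step 2: Coupled pairs are rare.} Fix $\theta$. Let $\psi(a)\in[0,WT]$ be the mean $\nu$-measure of the out-ports $o$ with $\mathbf r_o$ outside the row space. A new source port $i$ appends a column to $\bA$ and an entry to each $\mathbf r_o$. A row outside the row space stays outside. If $(o,i)$ is coupled, the appended entry is zero, whereas $\mathbf y\mathbf c_i\ne0$ for every $\mathbf y$ with $\mathbf y\bA=\mathbf r_o$. Thus $\mathbf r_o$ leaves the row space. The derivative formula gives $\psi'(a)\ge\EE\Psi$, and so
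\begin{equation}\label{rare}
\frac1\eta\int_0^\eta\EE\Psi\,da\le\frac{WT}\eta.
\end{equation}

\textbf{Step 3: From all pairs to simultaneous pairs.} The ports of $v$ cut $[0,T]$ into gaps. The vectors $\mathbf r_o$ and $\mathbf c_i$ depend on time only through the gap. Call a gap $I$ of $v$ \emph{short} if $w_v|I|<\eta$. The links at $v$ contribute less than $\eta$ to $b$ during a short gap, and the mean number of gaps of all relays is at most $2WT+n$. If $I$ and $I'$ are gaps of $u$ and $v$, neither of them short, then (\ref{ass}) gives
\begin{align*}
c_{uv}|I\cap I'|&\le\delta_0\max(w_u|I|,w_v|I'|)\\
&\le(\delta_0/\eta)\,w_u|I|\,w_v|I'|.
\end{align*}
Multiply by the fraction of coupled vector pairs for $(I,I')$ and sum. This yields
\[
\EE b\le(\delta_0/\eta)\EE\Psi+\eta(2WT+n).
\]
By (\ref{rare}) and Step~1, the average of $g(1,a)-g(0,a)$ over $a\in[0,\eta]$ is at most $3\eta WT+n$. Two applications of (\ref{pin}) finish the proof.\hfill$\blacksquare$

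\section{Proof of Lemma~\ref{transfer}}\label{apptransfer}

Extend the events to all of $\RR$. The blocks are the vertices of a random multigraph whose edges are the internal events. We compare this graph with a tree.

\textbf{Step 1: The tree.} The root of $\mct(B)$ has \emph{type} $B$ and carries a copy of the Poisson process of ports of $B$. Each of its internal ports, at a time $t$ on a link to or from a relay $u$, has a child. The type of the child is the block of $u$ containing $t$. The child carries the other port of this event, with a fresh uniform vector, and also a fresh copy of the process of ports of its block. The internal ports of that copy have children in the same way, and so on. The \emph{data} of a generation are its types and ports.

For an internal link $e$ and a time $t$, let $\mct(e,t)$ consist of independent trees for the two blocks at the ends of $e$ at time $t$, joined by an extra event. By Mecke's formula, $\mct(B)$ seen from an internal port of its root, with link $e$ and time $t$, is $\mct(e,t)$.

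\textbf{Step 2: Messages.} Give each event of the tree an independent mark, shared by its two ports. Pad each vertex to a full timeline, using the part outside its block of an independent isolated timeline, with marks and inputs. Marks and padding are not included in the data.

For a given $r$, supply independent inputs with the prescribed laws to the ports of generation $r$ that lead to children. Compute outputs towards the root, using the output of each child as the input of its parent. By stationarity, the inputs that reach generation $r-1$ are again independent with the prescribed laws, conditionally on the data, marks and padding of generations $0,\ldots,r-1$. These constructions are therefore consistent in $r$, and Kolmogorov's extension theorem gives inputs on the whole tree.

The padded root is an isolated timeline, so its labels have the law in the statement. In $\mct(e,t)$, carry out the construction independently in the two halves. The two outputs and the mark of the central event give it a single label $Z$. This is its label as seen from either end.

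\textbf{Step 3: Local averages.} In $\mct(e,t)$, let $\mcf_r$ be generated by the data of generations $0,\ldots,r$ of both halves, and put $Y_r=\EE[Z\,|\,\mcf_r]$. Martingale increments are orthogonal, so $\sum_{r\ge1}\EE(Y_r-Y_{r-1})^2\le1$. Hence some $r\in\{1,\ldots,\rho\}$ satisfies
\begin{equation}\label{mart}
\sum_{e\in E_0}c_e\int_0^T\EE(Y_r-Y_{r-1})^2\,dt\le\frac{WT}\rho.
\end{equation}

For an internal port $p$ of the root of $\mct(B)$, let $y_p$ be $Y_{r-1}$ evaluated around $p$. Let $\bar Z_p$ be the conditional mean of $Z_p$ given the data of generations $0,\ldots,r$ of $\mct(B)$. Seen from $p$, this conditioning lies between $\mcf_{r-1}$ and $\mcf_r$. The mean square of $\bar Z_p-y_p$ is thus at most $\EE(Y_r-Y_{r-1})^2$. Put $\epsilon_B=\EE\sum_p|\bar Z_p-y_p|$. Mecke's formula, Cauchy--Schwarz and (\ref{mart}) give
\begin{equation}\label{eps}
\sum_{B\subseteq[0,T]}\epsilon_B\le2WT/\sqrt\rho.
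\end{equation}
By Jensen's inequality and the Lipschitz property, we have on the tree
\begin{equation}\label{jensen}
\begin{split}
\EE\fup_B(y)&\le\EE\fup_B(Z)+\epsilon_B,\\
\EE\flo_B(y)&\ge\EE\flo_B(Z)-\epsilon_B.
\end{split}
\end{equation}

\textbf{Step 4: Return to the network.} For an actual internal event, consider the blocks within distance $r-1$ of its two ends, with all their incident edges. If these form a tree, evaluate $Y_{r-1}$ on it and assign the result to both ports. Otherwise assign zero. This defines a vector $y$ to which (\ref{sandwich}) applies.

Explore the graph breadth first from $B$. At each block, the events shared with unexplored blocks are fresh Poisson processes. Use the same processes in $\mct(B)$, and use independent copies for those already revealed. Then the two neighborhoods of depth $r$ coincide unless two vertices in generations $0,\ldots,r+1$ of the tree have the same type.

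For blocks $I$ of $u$ and $I'$ of $v$, we have $|I\cap I'|\le k/\max(w_u,w_v)$. So a port leads to any specified block with probability at most $(c_{uv}+c_{vu})|I\cap I'|/k\le2\delta_0$. Give source and sink ports dummy descendants, so that the shape is a Galton--Watson tree with Poisson$(k)$ offspring. Let $X$ be its size up to generation $r+1$. Minkowski's inequality gives
\[
\|X\|_2\le\sum_{j\le r+1}(k+1)^j\le(k+1)^{\rho+2}.
\]
Condition on the shape and draw the types one at a time. The probability of a repeated type is at most $\delta_0\EE X^2$.

The number of ports of $B$ has $L^2$ norm at most $k+1$. By Cauchy--Schwarz, the means of $\fup_B(y)$ in the graph and in the tree differ by at most $2(k+1)\delta_0^{1/2}(k+1)^{\rho+2}$. The same holds for $\flo_B(y)$. There are at most $WT/k$ blocks inside $[0,T]$, so these errors sum to at most $4WT\delta_0^{1/2}(k+1)^{\rho+2}$.

The truncated blocks contribute at most $nk$ in mean to either side of (\ref{sandwich}). By Lemmas~\ref{rankfn}(b) and~\ref{rado}, its middle term is within $MWT/k$ of $D^*(T)$. Combine these estimates with (\ref{eps}), (\ref{jensen}) and Lemma~\ref{field}, divide by $T$, and let $T\to\infty$.\hfill$\blacksquare$

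\section{Proof of Lemma~\ref{upper}}\label{appupper}

Let $x$ minimize $H$. Abbreviate $\sigma_v(x_v)$ and $\tau_v(x_v)$ to $\sigma_v$ and $\tau_v$, and put
\[
\lambda_v=\sum_{u\in V}c_{uv}\sigma_u,\qquad\mu_v=\sum_{u\in V}c_{vu}\tau_u.
\]
Both are positive by (\ref{ass}). As a function of $x_v$ alone, $H$ is $\lambda_v\tau_v+\mu_v\sigma_v$ plus a constant. Lemma~\ref{single}(c) therefore gives $x_v=\lambda_v/(\lambda_v+\mu_v)$.

Let $\mathsf P_v$ and $\mathsf Q_v$ be Bernoulli with means $\sigma_v$ and $\tau_v$. Declare a port active if it is a source or sink port, or if its input is $1$. Let the output of a port be $1$ if it is useful and $0$ otherwise. The active ports have rates $\lambda_v$ and $\mu_v$, so this rule is stationary by Lemma~\ref{single}(b). Define $Z=0$ if $(P,Q)=(0,1)$, and $Z=1$ otherwise.

Fix a block $B$ of an isolated timeline. Take a finite window $U\supseteq B$ that contains a flush of sink ports on each side of $B$. Let $K$ consist of the active in-ports and the inactive out-ports. Let $K'$ agree with $S\cup\{p:Z_p=1\}$ inside $B$ and with $K$ outside. Then $K'$ is obtained from $K$ by adding two kinds of internal ports of $B$.
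\begin{itemize}
\item In-ports with $(P,Q)=(0,0)$. These are inactive and not useful, so their columns lie in the span of the active columns. Activating all of them changes neither the rank nor the linear dependencies among the active rows.
\item Out-ports with $(P,Q)=(1,1)$. These are active and useful, so their rows occur in no such dependency. Deactivating all of them lowers the rank by their number $n_B$.
\end{itemize}
Thus $f_U(K')=f_U(K)-n_B$. Splitting $U$ at both ends of $B$ and using Lemma~\ref{rankfn}(b), we get
\[
\fup_B(Z)=f_B(K')\le f_B(K)-n_B+2M.
\]
By Mecke's formula, $\EE n_B=|B|\sigma_v(\mu_v-c_{vd})$. By Lemma~\ref{single}(a),(c), $\EE f_B(K)\le|B|(\lambda_v\tau_v+\mu_v\sigma_v)+M$. Hence the first part of Lemma~\ref{transfer} applies with
\[
a_v=\lambda_v\tau_v+c_{vd}\sigma_v+3Mw_v/k.
\]
These numbers sum to $H(x)+3MW/k\le\Phi_q+3\Delta$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lower}}\label{applower}

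\textbf{Step 1: A rule with prices.} Fix $\eta>0$. Give source ports the \emph{weight} $0$ and sink ports the weight $1$. An internal in-port with input $P$ has weight $P+\xi$. An internal out-port with input $Q$ has weight $Q-\xi$. For a level $\ell\in(0,1)$, let $K_\ell$ be the set of ports of weight less than $\ell$.

By submodularity, as $\ell$ increases, an out-port can only become useful under $K_\ell$, and an in-port can only cease to be useful. The output of an out-port is the infimum of the levels at which it is useful, or $1$ if there are none. The output of an in-port is the supremum of those levels, or $0$ if there are none. The label is
\[
Z=\mathbf 1\{P+\xi<Q\}.
\]

We must find laws that make this rule stationary. Given any laws, let $P_u\sim\mathsf P_u$, $Q_u\sim\mathsf Q_u$ and $\xi$ be independent. Under $K_\ell$, the active ports of $v$ have the positive rates
\begin{align*}
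\lambda_v(\ell)&=c_{sv}+\sum_{u\in[n]}c_{uv}\Pr(P_u+\xi<\ell),\\
\mu_v(\ell)&=c_{vd}+\sum_{u\in[n]}c_{vu}\Pr(Q_u-\xi\ge\ell).
\end{align*}
Since $\xi$ has a density, these are continuous in $\ell$ and weakly continuous in the laws. Put $x_v(\ell)=\lambda_v(\ell)/(\lambda_v(\ell)+\mu_v(\ell))$. By Lemma~\ref{single}(b) and continuity in $\ell$, the outputs $P'$ and $Q'$ of an extra out-port and an extra in-port satisfy
\begin{equation}\label{fixed}
\begin{split}
\Pr(P'<\ell)&=\sigma_v(x_v(\ell)),\\
\Pr(Q'>\ell)&=\tau_v(x_v(\ell))
\end{split}
\end{equation}
for all $\ell\in(0,1)$. The map from input laws to output laws is thus weakly continuous. The set of $2n$-tuples of laws on $[0,1]$ is convex and compact, so the Schauder--Tychonoff theorem gives a fixed point. We use any fixed point.

\textbf{Step 2: The labels are greedy increments.} Fix a block $B$ of an isolated timeline, and a finite window $U$ containing $B$ and a flush of sink ports on each side of it. Add the ports of $U$ one at a time in order of increasing weight, and let $g_p$ be the increment of $f_U$ when $p$ is added. By submodularity,
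\begin{equation}\label{greedy}
f_U(K)\ge\sum_{p\in K}g_p\quad\text{for all }K\subseteq U,
\end{equation}
with equality for $K=K_\ell\cap U$.

We claim that, almost surely, $g_p=\chi_pZ_p$ for every internal port $p$ of $B$. The mark of $p$ is independent of its input, its output and all other weights. Hence its weight almost surely differs from $0$, from $1$, from its output and from all other weights. There are three cases.
\begin{itemize}
\item The weight $\ell'$ of $p$ lies in $(0,1)$. Then the ports added before $p$ are those of $K_{\ell'}$, and $|g_p|=1$ exactly when $p$ is useful at level $\ell'$. For an in-port this means $P+\xi<Q$, and for an out-port it means $P<Q-\xi$. Both say that $Z_p=1$.
\item The weight exceeds $1$. Then $p$ is an in-port with $Z_p=0$. All out-ports have been added before it, so no row is active and $g_p=0$.
\item The weight is negative. Then $p$ is an out-port with $Z_p=0$. No in-port has been added before it, so $g_p=0$.
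\end{itemize}

Fix $\ell\in(0,1)$. Apply (\ref{greedy}) to the sets that differ from $K_\ell$ only in internal ports of $B$, and subtract the equality for $K_\ell$. Splitting $U$ at both ends of $B$ and using Lemma~\ref{rankfn}(b), we obtain
\begin{equation}\label{local}
\flo_B(Z)\ge f_B(K_\ell)-\sum_p\chi_pZ_p-2M,
\end{equation}
where the sum is over the internal ports of $B$ in $K_\ell$.

\textbf{Step 3: Each level gives a fractional cut.} From now on, $\lambda_v,\mu_v$ are evaluated at $\ell$, and $\sigma_v,\tau_v$ at $x_v(\ell)$. For $(u,v)\in E_0$, put
\begin{align*}
p^+_{uv}&=\Pr(P_u+\xi<Q_v,\ P_u+\xi<\ell),\\
p^-_{uv}&=\Pr(P_u+\xi<Q_v,\ Q_v-\xi<\ell).
\end{align*}
Take means in (\ref{local}), using Mecke's formula, stationarity and Lemma~\ref{single}(a),(c). The second part of Lemma~\ref{transfer} then applies with
\[
a_v=\lambda_v\tau_v+\mu_v\sigma_v-\sum_{u\in[n]}(c_{uv}p^+_{uv}-c_{vu}p^-_{vu})-\frac{3Mw_v}k.
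\]
By (\ref{fixed}),
\begin{align*}
p^+_{uv}-p^-_{uv}&\le\Pr(P_u+\xi<\ell\le Q_v-\xi)\\
&\le\sigma_u\Pr(Q_v-\xi\ge\ell).
\end{align*}
Hence $\sum_{E_0}c_{uv}(p^+_{uv}-p^-_{uv})\le\sum_u\sigma_u(\mu_u-c_{ud})$, and
\begin{align*}
\sum_va_v+\frac{3MW}k&\ge\sum_v(\lambda_v\tau_v+c_{vd}\sigma_v)\\
&\ge H(x(\ell))-\zeta(\ell),
\end{align*}
where
\[
\zeta(\ell)=\sum_{(u,v)\in E_0}c_{uv}\Pr(P_u<\ell\le P_u+\xi).
\]
The integral of $\zeta$ over $(0,1)$ is at most $\eta W$, so we can choose $\ell$ with $\zeta(\ell)\le\eta W$. Since $H(x(\ell))\ge\Phi_q$, Lemma~\ref{transfer} gives $R_q\ge\Phi_q-8\Delta-\eta W$. As $\Delta$ does not depend on $\eta$, letting $\eta\to0$ completes the proof.\hfill$\blacksquare$

\end{document}
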